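\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QM}[1]{\mathrm{QM}[#1]}
\newcommand{\Ideal}[1]{\mathrm{Ideal}[#1]}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Ly}{\mathscr{L}_y}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of finite convergence]
{A short proof of finite convergence of the matrix Moment-SOS hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C22, 90C23, 90C26}
\keywords{polynomial matrix optimization, Moment-SOS hierarchy,
finite convergence, optimality conditions, flat truncation}

\begin{abstract}
This paper gives a short proof of a theorem of Huang and Nie: for an Archimedean
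polynomial matrix optimization problem, the Moment-SOS hierarchy is exact at a finite
order if every minimizer satisfies nondegeneracy, strict complementarity and second
order sufficiency. Three explicit polynomial identities reduce the theorem to
Putinar's Positivstellensatz for a single strictly positive polynomial. Neither
Scheiderer's local-global principle nor formal power series are needed.
The resulting certificate also yields the flat truncation theorem of Huang and Nie.
In both theorems, nondegeneracy can be replaced by the existence of a Lagrange
multiplier that satisfies the other two conditions.
\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real polynomial in $x=(x_1,\dots,x_n)$ and let $G$ be a symmetric
$m\times m$ matrix of real polynomials. They define the polynomial matrix
optimization problem
\begin{equation}\label{pmo}
\left\{\begin{array}{rl}
\min & f(x)\\
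\mathit{s.t.} & G(x)\succeq 0 .
\end{array}\right.
\end{equation}
We write $S(G)$ for its feasible set, assumed nonempty, and $f_{\min}$ for its
optimal value. Minimizers are always global.

Let $\Sigma[x]$ be the cone of sums of squares (SOS) in $\R[x]$, and put
\[
\QM{G}\coloneqq\Big\{\sigma+\sum_{i=1}^r v_i^TGv_i \;:\;
\sigma\in\Sigma[x],\ v_i\in\R[x]^m,\ r\in\mathbb{N}\Big\}.
\]
This set is a quadratic module: it contains $1$ and is closed under addition and
under multiplication by $\Sigma[x]$. Its elements are nonnegative on $S(G)$.
It is \emph{Archimedean} if it contains $R-\|x\|^2$ for some $R>0$, in which case
$S(G)$ is compact. Restricting $\sigma$ and every $v_i^TGv_i$ to degree at most $2k$
gives the subset $\QM{G}_{2k}$. The matrix Moment-SOS hierarchy \cite{HL06,SH06}
consists of the dual pairs
\begin{align}
f_{k,sos}&\coloneqq\sup\big\{\gamma \,:\, f-\gamma\in\QM{G}_{2k}\big\},\label{sos}\\
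f_{k,mom}&\coloneqq\inf\big\{\Ly(f) \,:\, \Ly(1)=1,\
\Ly\ge0\text{ on }\QM{G}_{2k}\big\}.\label{mom}
\end{align}
Here $y=(y_\alpha)_{|\alpha|\le 2k}$, and $\Ly$ is the linear functional with
$\Ly(x^\alpha)=y_\alpha$. One always has $f_{k,sos}\le f_{k,mom}\le f_{\min}$.
\emph{Finite convergence} means that the three numbers agree for all large $k$.

For diagonal $G$ this is the hierarchy of Lasserre \cite{Las01}. Nie \cite{Nie14}
proved its finite convergence under the Archimedean property and the classical
optimality conditions. His proof goes through Marshall's boundary Hessian condition
\cite{Mar06}, which builds on Scheiderer's local-global principle for polynomials
with finitely many zeros \cite{Sch05}. Another approach to certificates with zeros,
by pure states, is due to Burgdorf, Scheiderer and Schweighofer \cite{BSS12}. Kriel
and Schweighofer \cite{KS19} used it to reprove and strengthen the case of interior
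minimizers. Flat truncation for scalar constraints is studied in \cite{BM,Nie13},
and the recent preprint \cite{QB26} bounds the order of exactness under the
hypotheses of \cite{Nie14}.

For general $G$ with $\QM{G}$ Archimedean, the bounds tend to $f_{\min}$
\cite{HL06,SH06}. Finite convergence under optimality conditions was established by
Huang and Nie \cite{HN25}, and we know of no other proof for matrix constraints.
The purpose of this paper is to give a much simpler one.

\subsection{Contributions}

We prove the following two theorems. The optimality conditions are recalled in
Section~\ref{sec:opt}, and flat truncation in Section~\ref{sec:hier}.

\begin{thm}[{\cite[Theorem 1.1]{HN25}}]\label{thm:finite}
Let $\QM{G}$ be Archimedean. Assume that each minimizer of \eqref{pmo} satisfies the
nondegeneracy, strict complementarity and second order sufficient conditions. Then
$f-f_{\min}\in\QM{G}$, and $f_{k,sos}=f_{k,mom}=f_{\min}$ for all large $k$.
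\end{thm}

\begin{thm}[{\cite[Theorem 1.2]{HN25}}]\label{thm:flat}
Under the hypotheses of Theorem~\ref{thm:finite}:
\begin{itemize}
\item[(i)] for $Q=\QM{G}+\Ideal{f-f_{\min}}$, the ideal $Q\cap(-Q)$ is zero
dimensional;
\item[(ii)] for all large $k$, each minimizer of \eqref{mom} has a flat truncation.
\end{itemize}
\end{thm}

The proof in \cite{HN25} first transfers the optimality conditions to a Schur
complement. It then changes coordinates by the implicit function theorem and
represents $f-f_{\min}$ in a ring of formal power series. Next it passes to a
finitely generated submodule of $\QM{G}$, using a scalarization result of Schm\"udgen
\cite{Smu09}. The global step is supplied by \cite[Proposition 3.4]{Sch05}.

None of these tools is used here. Our only input from real algebraic geometry is
Putinar's theorem for strictly positive polynomials, the same result that gives
asymptotic convergence. With $f_{\min}=0$, the proof has three steps.
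\begin{itemize}
\item For each minimizer $u$, a closed formula gives $a_u\in\QM{G}$ such that the
Taylor expansion of $f-a_u$ at $u$ begins with a positive definite quadratic form
(Lemma~\ref{lem:local}).
\item Interpolating and completing a square, we get $f-\sigma h\in\QM{G}$, where
$\sigma$ is SOS and $h=1$ at all minimizers (Lemma~\ref{lem:patch}).
\item For a large even $\ell$, we have $f=(1-\sigma)^\ell(f-\sigma h)+\sigma p$, where
the polynomial $p$ is strictly positive on $S(G)$ (Lemma~\ref{lem:global}).
\end{itemize}
Nondegeneracy serves only to provide a Lagrange multiplier. As a result the proof
also covers Nie's scalar theorem, which is not a special case of
Theorem~\ref{thm:finite}. The origins of the ideas in each step are discussed in
Section~\ref{sec:overview}.

Section~\ref{sec:pre} collects the background. Section~\ref{sec:hier} states the
stronger result that we actually prove and gives two examples. The proofs are in
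Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The space of real symmetric $m\times m$ matrices is $\mathcal S^m$, and $A^\dagger$
is the Moore--Penrose inverse of $A$. For vectors and matrices with real or
polynomial entries, $\langle A,B\rangle=\tr(AB^T)$ and $\|A\|^2=\langle A,A\rangle$.
We write $\R[x]_k$ for the polynomials of degree at most $k$, and $\Ideal{w}$ for the
ideal generated by the entries of $w$. An ideal is \emph{zero dimensional} if it has
finitely many complex zeros.

For $u\in\R^n$, let $\m_u=\Ideal{x-u}$. Thus $p\equiv q \pmod{\m_u^3}$ says that $p$
and $q$ have the same Taylor expansion at $u$ up to degree two. Congruences between
matrices are entrywise. We call $p\in\R[x]$ \emph{definite at $u$} if
\[
p(u)=0,\qquad \nabla p(u)=0,\qquad \nabla^2p(u)\succ0 .
\]

\subsection{Optimality conditions}\label{sec:opt}
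We use the definitions of \cite{HN25,Sha97}. Let $u\in S(G)$, let the columns of $E$
be a basis of $\ker G(u)$, and put $\nabla G(u)[d]=\sum_i d_i\,\partial_{x_i}G(u)$
for $d\in\R^n$. The \emph{nondegeneracy condition} is
\begin{equation}\label{ndc}\tag{NDC}
\{\nabla G(u)[d]: d\in\R^n\}+\{X\in\mathcal S^m: E^TXE=0\}=\mathcal S^m .
\end{equation}
For $\Lambda\in\mathcal S^m$, let $L=f-\langle\Lambda,G\rangle$ be the Lagrangian.
The \emph{first order optimality condition} and the \emph{strict complementarity
condition} are
\begin{gather}
\nabla L(u)=0,\qquad \Lambda\succeq0,\qquad \langle\Lambda,G(u)\rangle=0,
\label{fooc}\tag{FOOC}\\
\rank G(u)+\rank\Lambda=m. \label{scc}\tag{SCC}
\end{gather}
Define a subspace $\mathcal N(u)\subseteq\R^n$ and a matrix $H\in\mathcal S^n$ by
\begin{gather*}
\mathcal N(u)=\{d: E^T\,\nabla G(u)[d]\,E=0\},\\
d^THd=2\big\langle\Lambda,\ \nabla G(u)[d]\;G(u)^\dagger\;\nabla G(u)[d]\big\rangle .
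\end{gather*}
The \emph{second order sufficient condition} is
\begin{equation}\label{sosc}\tag{SOSC}
d^T\big(\nabla^2L(u)+H\big)d>0\quad\text{for all } 0\ne d\in\mathcal N(u).
\end{equation}
At a minimizer satisfying \eqref{ndc}, exactly one $\Lambda$ satisfies \eqref{fooc}
\cite{Sha97}. The conditions \eqref{scc} and \eqref{sosc} in Theorems~\ref{thm:finite}
and \ref{thm:flat} refer to this $\Lambda$.

The following standard fact will be used twice. For quadratic forms on the unit
sphere it is the Finsler--Debreu lemma \cite{Deb52}.

\begin{lem}\label{lem:compact}
Let $p,q$ be continuous functions on a compact set $X$. If $q\ge0$, and $p>0$
wherever $q=0$, then $p+cq>0$ on $X$ for all large $c$.
\end{lem}
\begin{proof}
The open subsets $\{p+cq>0\}$ of $X$ increase with $c$ and cover $X$.
\end{proof}

\subsection{Some basics in algebra and positivity}
Let $Z\subset\R^n$ be finite and nonempty, and let $J=\bigcap_{u\in Z}\m_u$ be its
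vanishing ideal. The ideals $\m_u$ are pairwise comaximal, and so are their cubes.
The Chinese remainder theorem therefore gives
\begin{equation}\label{crt}
J=\prod_{u\in Z}\m_u,\qquad
\bigcap_{u\in Z}\m_u^3=\prod_{u\in Z}\m_u^3=J^3,
\end{equation}
as well as polynomials $e_u$, $u\in Z$, with
\begin{equation}\label{eu}
e_u\equiv1 \pmod{\m_u^3},\qquad
e_u\equiv0\pmod{\m_v^3}\quad\text{for } v\in Z\setminus\{u\}.
\end{equation}

We need Putinar's Positivstellensatz \cite{Put93} in the following form.
\emph{If $g_0=R-\|x\|^2$ with $R>0$, $g_1,\dots,g_r\in\R[x]$, and a polynomial $p$ is
positive on $\{g_0\ge0,\dots,g_r\ge0\}$, then $p\in\Sigma[x]+\sum_{i=0}^r g_i\Sigma[x]$.}
It implies the following special case of a theorem of Scherer and Hol.

\begin{thm}[\cite{SH06}]\label{thm:putinar}
If $\QM{G}$ is Archimedean and $p\in\R[x]$ is positive on $S(G)$, then $p\in\QM{G}$.
\end{thm}
\begin{proof}
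Let $g_0=R-\|x\|^2\in\QM{G}$. The compact set $\{g_0\ge0,\ p\le0\}$ misses $S(G)$.
It is therefore covered by finitely many open sets $\{g_i<0\}$, where $g_i=v_i^TGv_i$
and $v_i\in\R^m$. Apply Putinar's theorem to $g_0,g_1,\dots,g_r\in\QM{G}$.
\end{proof}

\section{The matrix Moment-SOS hierarchy}\label{sec:hier}

Let $d_G=\max_{i,j}\lceil\deg(G_{ij})/2\rceil$. For $y$ feasible in \eqref{mom} and
$t\le k$, the moment matrix $M_t[y]=(y_{\alpha+\beta})_{|\alpha|,|\beta|\le t}$ is
positive semidefinite. One says that $y$ has a \emph{flat truncation} if
\[
\rank M_t[y]=\rank M_{t-d_G}[y]\quad\text{for some integer } t\in[d_G,k].
\]
For optimal $y$, this is the usual test for exactness of the relaxation
\cite{HL06,Nie13}.

\subsection{The main result}

\begin{thm}\label{thm:main}
Let $\QM{G}$ be Archimedean. Assume that for each minimizer $u$ of \eqref{pmo} some
$\Lambda$ satisfies \eqref{fooc}, \eqref{scc} and \eqref{sosc}. Then the set $Z$ of
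minimizers is finite. If the entries of $w=(w_1,\dots,w_s)^T$ generate the vanishing
ideal of $Z$, then
\begin{equation}\label{cert}
f-f_{\min}-\delta\|w\|^2\in\QM{G}\quad\text{for some }\delta>0 .
\end{equation}
\end{thm}

The hypotheses of Theorems~\ref{thm:finite} and \ref{thm:flat} imply those of
Theorem~\ref{thm:main}. We derive their conclusions from \eqref{cert} alone, so both
remain true under the weaker hypotheses.

\subsection{Some examples}

In both examples Theorem~\ref{thm:main} applies, whether or not \eqref{ndc} holds.

\begin{exm}\label{ex:scalar}
Consider scalar constraints $g_j\ge0$ and $\phi_i=0$, and let
$G=\diag(g,\phi,-\phi)$. Every polynomial is a difference of two squares, so
\[
\QM{G}=\Ideal{\phi}+\Sigma[x]+\textstyle\sum_j g_j\Sigma[x].
\]
Let $u$ be a minimizer with KKT multipliers $\lambda,\mu$ for $g,\phi$. Assume that
$\lambda_j+g_j(u)>0$ for all $j$, and that the Hessian of the Lagrangian is positive
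definite on the orthogonal complement of the active gradients. Write $\mu=\mu^+-\mu^-$
with all entries of $\mu^\pm$ positive. Then $\Lambda=\diag(\lambda,\mu^+,\mu^-)$
satisfies \eqref{fooc} and \eqref{scc}. The orthogonal complement above is
$\mathcal N(u)$. Also $H=0$, because all matrices involved are diagonal and
$\Lambda G(u)^\dagger=0$. So \eqref{sosc} holds. Hence Theorem~\ref{thm:main} contains
the finite convergence theorem of \cite{Nie14}, with no need for the active gradients
to be independent.
\end{exm}

\begin{exm}\label{ex:block}
Let
\[
f=x_2+x_3-\tfrac12x_1^2,\qquad
G=\diag\Big(\begin{bmatrix}1&x_1\\x_1&x_2\end{bmatrix},\ x_3,\ 1-\|x\|^2\Big).
\]
On $S(G)$ we have $x_2\ge x_1^2$ and $x_3\ge0$, so the origin is the only minimizer.
There \eqref{ndc} fails, since every matrix on its left side has $(2,3)$ entry zero.
The multiplier $\Lambda=\diag(0,1,1,0)$ satisfies \eqref{fooc} and \eqref{scc}.
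Moreover $\mathcal N(0)$ is the $x_1$-axis and
$d^T(\nabla^2L(0)+H)d=-d_1^2+2d_1^2$, so \eqref{sosc} holds.
\end{exm}

\section{Proofs of the main theorems}\label{sec:proofs}

Subtracting a constant from $f$, we assume throughout this section that $f_{\min}=0$.

\subsection{Overview and relation to earlier proofs}\label{sec:overview}

Sections~\ref{sec:local}--\ref{sec:global} carry out the three steps listed in the
introduction. Each has antecedents.

{\bf Step 1.} Under \eqref{ndc}, an element $a_u$ as in Lemma~\ref{lem:local} is
already constructed in \cite[Section 4.4]{HN25}. There it is obtained after the Schur
complement reduction, and it serves to check a side condition of Scheiderer's theorem.
Our main observation is that these elements suffice by themselves. Our formula for
$a_u$ combines the linear part of the Schur complement congruence \cite{For00,HN25}
with a penalty term, as in the augmented Lagrangian method \cite{Hes69}.

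{\bf Step 2.} Joining local representations modulo a zero dimensional ideal is also
the pattern of \cite{Mar06,Sch05}. Comparing $f$ with an SOS polynomial that vanishes
to second order on $Z$ corresponds to the use of order units in \cite{BSS12,KS19}.

{\bf Step 3.} This step takes the place of the local-global principle, and it rests
on a finite geometric series. High even powers serve in a similar way as damping
factors in the constructive proofs of Putinar's theorem in \cite{Ave13,Swe05}.

The deduction of flat truncation from \eqref{cert} is the usual argument with the
kernel of a moment matrix, as in \cite{HN25,Nie13}. We have not compared our steps
with the quantitative argument of \cite{QB26}, and we claim no priority for scalar
constraints.

\subsection{A second order certificate at one minimizer}\label{sec:local}

\begin{lem}\label{lem:local}
Let $u$ be a minimizer and let $\Lambda$ satisfy \eqref{fooc}, \eqref{scc} and
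\eqref{sosc}. Then $f-a_u$ is definite at $u$ for some $a_u\in\QM{G}$.
\end{lem}

\begin{proof}
Translate so that $u=0$. Put $A=G(0)$, $C=\Lambda^{1/2}$ and $D=\nabla G(0)[x]$, so
$D$ is the linear part of $G$. Since $A\succeq0$ and $\tr(CAC)=0$, we have $AC=0$.
By \eqref{scc} the columns of $C$ span $\ker A$, and so
$\mathcal N(0)=\{x: CDC=0\}$. For $c>0$ define
\begin{equation}\label{au}
P=A^\dagger+c\Lambda,\qquad W=(I_m-PD)\,C,\qquad a_u=\tr(W^TGW).
\end{equation}
Then $a_u\in\QM{G}$, because it is the sum of $v^TGv$ over the columns $v$ of $W$.
From $AC=0$ we get $PAP=A^\dagger$ and $GC\equiv DC\pmod{\m_0^2}$. Hence, modulo
$\m_0^3$,
\begin{align*}
W^TGW&=CGC-CDP(GC)-(CG)PDC+CDPGPDC\\
&\equiv CGC-2\,CDPDC+CDA^\dagger DC\\
&=CGC-CDA^\dagger DC-2c\,(CDC)^2 .
\end{align*}
Taking traces gives $a_u\equiv\langle\Lambda,G\rangle-\frac12x^THx-2c\|CDC\|^2$.
Since $L(0)=0$ and $\nabla L(0)=0$, it follows that
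\begin{equation}\label{id1}
f-a_u\equiv\tfrac12\,x^T\big(\nabla^2L(0)+H\big)x+2c\,\|CDC\|^2\pmod{\m_0^3}.
\end{equation}
On the unit sphere, the first term on the right is positive wherever $\|CDC\|^2=0$,
by \eqref{sosc}. By Lemma~\ref{lem:compact}, the right side is a positive definite
quadratic form for large $c$.
\end{proof}

In Example~\ref{ex:block}, the nonzero columns of $W$ are $(-x_1,1-cx_2,0,0)^T$ and
$(0,0,1-cx_3,0)^T$, and \eqref{id1} reads
$f-a_0\equiv\frac12x_1^2+2c(x_2^2+x_3^2)$.

\subsection{Combining the minimizers}\label{sec:patch}

\begin{lem}\label{lem:patch}
Let $Z\subset\R^n$ be finite and nonempty, with vanishing ideal $J=\Ideal{w}$.
Suppose that for each $u\in Z$ there is $a_u\in\QM{G}$ with $f-a_u$ definite at $u$.
Then, for every small enough $\varepsilon>0$ and $\sigma=\varepsilon^2\|w\|^2$, there
is $h\in\R[x]$ such that
\[
f-\sigma h\in\QM{G},\qquad h=1\text{ on }Z .
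\]
\end{lem}

\begin{proof}
Put $z=\varepsilon w$, so that $\sigma=\|z\|^2$. Both $\sigma$ and $\nabla\sigma$
vanish on $Z$. So for small $\varepsilon$, the polynomial $f-a_u-2\sigma$ is still
definite at $u$, for every $u\in Z$. Its second order Taylor polynomial $q_u$ at $u$
is then SOS, and $f-2\sigma\equiv a_u+q_u\pmod{\m_u^3}$. With $e_u$ as in \eqref{eu},
let
\[
a=\sum_{u\in Z}e_u^2\,(a_u+q_u)\in\QM{G}.
\]
Then $f-2\sigma-a$ lies in $\m_u^3$ for every $u\in Z$, hence in $J^3$ by
\eqref{crt}. The products $z_iz_j$ generate $J^2$, so
\[
f=a+2\sigma+2z^TBz
\]
for a square matrix $B$ with entries in $J$. Let $h=1-\|B\|^2$. Then $h=1$ on $Z$, and
\begin{equation}\label{id2}
f-\sigma h=a+\|z+Bz\|^2+\big(\|B\|^2\|z\|^2-\|Bz\|^2\big).
\end{equation}
By Lagrange's identity, the term in parentheses equals
$\sum_i\sum_{j<l}(B_{ij}z_l-B_{il}z_j)^2$. Thus $f-\sigma h\in\QM{G}$.
\end{proof}

\subsection{Reduction to a strictly positive polynomial}\label{sec:global}

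\begin{lem}\label{lem:global}
Let $\QM{G}$ be Archimedean and let $f\ge0$ on $S(G)$. Suppose that
$f-\sigma h\in\QM{G}$, where $\sigma\in\Sigma[x]$, $\sigma<1$ on $S(G)$, and
$h\in\R[x]$ is positive at the zeros of $f$ in $S(G)$. Then $f-\eta\sigma\in\QM{G}$
for some $\eta>0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:compact}, there is an even integer $\ell>0$ with $h+\ell f>0$ on
$S(G)$. Put
\[
\tau=1-\sigma,\qquad p=\tau^\ell h+(1+\tau+\dots+\tau^{\ell-1})f .
\]
Since $\sigma(1+\tau+\dots+\tau^{\ell-1})=1-\tau^\ell$, we have
\begin{equation}\label{id3}
f=\tau^\ell(f-\sigma h)+\sigma p .
\end{equation}
On $S(G)$ we have $0<\tau\le1$ and $f\ge0$, so $p\ge\tau^\ell(h+\ell f)>0$ there.
Choose $0<\eta<\min_{S(G)}p$. Then $p-\eta\in\QM{G}$ by Theorem~\ref{thm:putinar}.
As $\tau^\ell$ and $\sigma$ are SOS,
\[
f-\eta\sigma=\tau^\ell(f-\sigma h)+\sigma(p-\eta)\in\QM{G}. \qedhere
\]
\end{proof}

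\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:finite}}

For each minimizer $u$, take $a_u$ from Lemma~\ref{lem:local}. On $S(G)$ we have
$f\ge f-a_u$, and $f-a_u>0$ on a punctured neighborhood of $u$. So the nonempty
compact set $Z$ of minimizers is discrete, and hence finite. Let $w$ generate its
vanishing ideal. Apply Lemma~\ref{lem:patch} with $\varepsilon$ so small that also
$\sigma<1$ on $S(G)$. Lemma~\ref{lem:global} then gives \eqref{cert} with
$\delta=\eta\varepsilon^2$. This proves Theorem~\ref{thm:main}.

Adding $\delta\|w\|^2$ to \eqref{cert} gives $f\in\QM{G}$. For all large $k$ we
therefore have $f\in\QM{G}_{2k}$, and so
$0\le f_{k,sos}\le f_{k,mom}\le f_{\min}=0$. This proves Theorem~\ref{thm:finite}.
\qed

\subsection{Proof of Theorem~\ref{thm:flat}}

Let $Z$, $w$ and $\delta$ be as in Theorem~\ref{thm:main}, and let $J=\Ideal{w}$.

(i) By \eqref{cert}, the quadratic module $Q$ contains $-\|w\|^2$. Hence it contains
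$\pm w_j^2$ for every $j$. Each complex zero of $Q\cap(-Q)$ is thus a zero of
$J=\prod_{u\in Z}\m_u$, that is, a point of the finite set $Z$.

(ii) Let $\nu=|Z|-1$ and $t=\nu+d_G$. Fix a basis of the vector space
$J\cap\R[x]_{2t}$, and write each basis element in the form $\sum_jp_jw_j$. Let
$k\ge t$ be so large that all the $p_j$ and $w_j$ have degree at most $k$, and that
$f-\delta\|w\|^2\in\QM{G}_{2k}$.

Let $y$ be a minimizer of \eqref{mom}. Then
\[
\delta\sum_j\Ly(w_j^2)\le\Ly(f)=f_{k,mom}\le0 ,
\]
so $\Ly(w_j^2)=0$ for all $j$. The form $(p,q)\mapsto\Ly(pq)$ is positive
semidefinite on $\R[x]_k$. By the Cauchy--Schwarz inequality, $\Ly(pw_j)=0$ for all
$p\in\R[x]_k$. Therefore $\Ly$ vanishes on $J\cap\R[x]_{2t}$.

By Lagrange interpolation, each monomial $x^\alpha$ agrees on $Z$ with some
$r_\alpha\in\R[x]_\nu$. For $|\alpha|,|\beta|\le t$ we have
$x^{\alpha+\beta}-r_\alpha r_\beta\in J\cap\R[x]_{2t}$, so
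$y_{\alpha+\beta}=\Ly(r_\alpha r_\beta)$. In matrix form, $M_t[y]=V^TM_\nu[y]V$, where
the columns of $V$ are the coefficient vectors of the $r_\alpha$. Since $M_\nu[y]$ is
also a submatrix of $M_t[y]$, the two matrices have the same rank. As $\nu=t-d_G$,
this is a flat truncation.
\qed

\medskip
The moment relaxation is often written with the constraints $y_0=1$,
$M_k[y]\succeq0$ and a positive semidefinite localizing matrix of $G$. Both proofs
apply to that form as well. Apart from $M_k[y]\succeq0$ and $f_{k,mom}\le f_{\min}$,
they need only that, for each fixed $p\in\QM{G}$, all feasible $y$ satisfy
$\Ly(p)\ge0$ once $k$ is large.

\section{Conclusions}\label{sec:con}

Finite convergence of the matrix Moment-SOS hierarchy follows from the identities
\eqref{id1}, \eqref{id2} and \eqref{id3}, together with one application of Putinar's
theorem. The argument uses only second order information at the minimizers, and it
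needs no constraint qualification once a multiplier satisfying \eqref{scc} and
\eqref{sosc} is given. The certificate it produces retains the term $\delta\|w\|^2$,
which accounts for both the zero dimensional support and flat truncation.

\begin{thebibliography}{99}

\bibitem{Ave13}
G.~Averkov, Constructive proofs of some Positivstellens\"atze for compact
semialgebraic subsets of $\R^d$, \emph{J. Optim. Theory Appl.} 158 (2013), 410--418.

\bibitem{BM}
L.~Baldi and B.~Mourrain, Exact moment representation in polynomial optimization,
arXiv:2012.14652.

\bibitem{BSS12}
S.~Burgdorf, C.~Scheiderer and M.~Schweighofer, Pure states, nonnegative polynomials
and sums of squares, \emph{Comment. Math. Helv.} 87 (2012), 113--140.

\bibitem{Deb52}
G.~Debreu, Definite and semidefinite quadratic forms, \emph{Econometrica} 20 (1952),
295--300.

\bibitem{For00}
A.~Forsgren, Optimality conditions for nonconvex semidefinite programming,
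\emph{Math. Program.} 88 (2000), 105--128.

\bibitem{HL06}
D.~Henrion and J.~B. Lasserre, Convergent relaxations of polynomial matrix
inequalities and static output feedback, \emph{IEEE Trans. Automat. Control} 51
(2006), 192--202.

\bibitem{Hes69}
M.~R. Hestenes, Multiplier and gradient methods, \emph{J. Optim. Theory Appl.} 4
(1969), 303--320.

\bibitem{HN25}
L.~Huang and J.~Nie, Finite convergence of the Moment-SOS hierarchy for polynomial
matrix optimization, \emph{Math. Program.} (2025), doi:10.1007/s10107-025-02199-z;
arXiv:2403.17241.

\bibitem{KS19}
T.-L. Kriel and M.~Schweighofer, On the exactness of Lasserre relaxations and pure
states over real closed fields, \emph{Found. Comput. Math.} 19 (2019), 1223--1263.

\bibitem{Las01}
J.~B. Lasserre, Global optimization with polynomials and the problem of moments,
\emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{Mar06}
M.~Marshall, Representations of non-negative polynomials having finitely many zeros,
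\emph{Ann. Fac. Sci. Toulouse Math.} 15 (2006), 599--609.

\bibitem{Nie13}
J.~Nie, Certifying convergence of Lasserre's hierarchy via flat truncation,
\emph{Math. Program.} 142 (2013), 485--510.

\bibitem{Nie14}
J.~Nie, Optimality conditions and finite convergence of Lasserre's hierarchy,
\emph{Math. Program.} 146 (2014), 97--121.

\bibitem{Put93}
M.~Putinar, Positive polynomials on compact semi-algebraic sets,
\emph{Indiana Univ. Math. J.} 42 (1993), 969--984.

\bibitem{QB26}
\emph{Quantitative bounds on the exact relaxation order of the Sum-of-Squares
hierarchy}, preprint (2026), arXiv:2612.20930.

\bibitem{Sch05}
C.~Scheiderer, Distinguished representations of non-negative polynomials,
\emph{J. Algebra} 289 (2005), 558--573.

\bibitem{SH06}
C.~W. Scherer and C.~W.~J. Hol, Matrix sum-of-squares relaxations for robust
semi-definite programs, \emph{Math. Program.} 107 (2006), 189--211.

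\bibitem{Smu09}
K.~Schm\"udgen, Noncommutative real algebraic geometry: some basic concepts and first
ideas, in \emph{Emerging Applications of Algebraic Geometry}, Springer, 2009;
arXiv:0709.3170.

\bibitem{Swe05}
M.~Schweighofer, Optimization of polynomials on compact semialgebraic sets,
\emph{SIAM J. Optim.} 15 (2005), 805--825.

\bibitem{Sha97}
A.~Shapiro, First and second order analysis of nonlinear semidefinite programs,
\emph{Math. Program.} 77 (1997), 301--320.

\end{thebibliography}

\end{document}
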